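# Lower bounds for estimating frequency moments of streams that are reordered between passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $k>2$, the frequency moment $F_k$ of a stream over a domain of size $n$ can be estimated in one pass with $\tilde O(n^{1-2/k})$ bits [12, 7]. The matching multi-pass lower bounds assume that all passes see the items in the same order. We prove lower bounds without this assumption, for insert-only streams and estimates within a factor of 2. If each of $R$ passes presents the items in a fresh uniformly random order, then $n^{1-2/k}\,2^{-O(\sqrt{R\log n})}$ bits are needed. The one-pass algorithms therefore remain optimal, up to a factor $n^{o(1)}$, for $R=o(\log n)$. If the algorithm may choose the order of each pass when that pass begins, then $n^{1-3/k-o(1)}$ bits are needed for $k>3$ and $R=o(\log n/\log\log n)$.

## 1 Introduction

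Data that is scanned several times is often not scanned in the same order. Training sets are reshuffled between epochs, and a table can be read through different indexes. A new order brings together items that were far apart, so it might let an algorithm detect repetitions with much less memory. We ask whether it helps in estimating frequency moments.

The input consists of at most $n$ items from $[n]=\{1,\dots,n\}$. If the value $a$ occurs $f_a$ times, then $F_k=\sum_a f_a^k$. We fix $k>2$ and say that an algorithm *estimates* $F_k$ if, on every input, its answer lies in $[F_k/2,2F_k]$ with probability at least $2/3$. It makes $R$ passes and has $s\ge1$ bits of memory. It may be non-uniform, and its random bits are free. We consider two models.

* *Reshuffled streams.* Each pass presents the values in an independent, uniformly random order. The algorithm is not told the permutation.
* *Chosen orders.* The input is an array. At the start of each pass the algorithm selects any permutation of the indices, as a function of its memory and random bits. It then reads the entries in that order, along with their indices. This model contains the first.

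Alon, Matias and Szegedy [2] posed the problem of estimating $F_k$. Indyk and Woodruff [12] obtained space $\tilde O(n^{1-2/k})$, and Bhuvanagiri, Ganguly, Kesh and Saha [7] gave a simpler algorithm with the same exponent. For a worst-case order, this exponent is optimal even with several passes [4, 9, 11, 13]. For a random order, Andoni et al. [3] proved a bound with exponent $1-2.5/k$. Lovett and Zhang [14] obtained the exponent $1-2/k$ by analyzing the *needle problem* [3, 10], in which one value is planted many times in a random stream. Braverman et al. [8] removed a logarithmic factor from the needle bound. The multi-pass results among these all use one order throughout. Beame and Huynh [5] proved the exponent $1-4/k-o(1)$ in a different model, with a constant number of read/write tapes and $o(\log n)$ reversals. Such tapes cannot carry out an arbitrary reordering.

The usual proofs cut the stream into $t\approx n^{1/k}$ blocks and give each block to one player. With $R$ independent orders, only about $n/t^{R-1}$ items stay with the same player in all passes. The standard reduction, applied to these items, gives the exponent $1-(R+1)/k$. This is already vacuous for $F_3$ and two passes.

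We obtain exponents that do not depend on $R$.

* For reshuffled streams, $s\ge n^{1-2/k}\,2^{-O(\sqrt{R\log n})}$ (Theorem 4.2). This matches [7] up to a factor $n^{o(1)}$ whenever $R=o(\log n)$.
* For chosen orders and $k>3$, $s=\Omega\big(n^{1-3/k}/(8R\log n)^{R+1}\big)$ (Theorem 5.1).

To our knowledge these are the first such bounds in either model.

We borrow three ideas. Fixing all inputs that are read outside a given set of times is standard for branching programs [1, 6]. Describing needle positions by intervals, with the weight $\sum 1/|I|$, is from [14]. Lemma 2.1 is a form of an inequality of Jayram [13]. The new ingredients are a subadditivity property that holds even when the players share their inputs, and a way to move the needles within one pass without affecting later passes.

Section 2 collects two probabilistic tools. Section 3 describes the hard instance and Section 4 analyzes it. Section 5 treats chosen orders, and Section 6 lists what remains open.

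## 2 Preliminaries

We write $d(P,Q)$ for total variation distance and $h^2(P,Q)=1-\int\sqrt{PQ}$ for squared Hellinger distance. "Distance" means $d$ unless we say otherwise. Both $d$ and $h$ are metrics, and $d$ and $h^2$ are jointly convex. We use $d\le\sqrt2\,h$, $2h^2\le \mathrm{KL}$ and $2d^2\le\mathrm{KL}$. The letter $C$ denotes absolute constants, and $\log$ is to base 2.

**Lemma 2.1.** *Let $u_1,\dots,u_p$ be non-negative random variables with $\mathsf E\prod_{j\in T}u_j\le1$ for every $T\subseteq[p]$. Let $\delta=\sum_j(1-\mathsf E\sqrt{u_j})$. Then $\mathsf E\prod_j\sqrt{u_j}\ge1-22\delta$.*

*Proof.* Put $y_j=\sqrt{u_j}-1$ and $Y=\sum_j(y_j-y_j^2)$. Since $\mathsf Eu_j\le 1$, we have $\sum_j\mathsf Ey_j^2\le2\delta$ and $\mathsf EY\ge-3\delta$.

If $y_j\ge-\frac12$, then $e^{y_j-y_j^2}\le\sqrt{u_j}\le(1+u_j)/2$. Otherwise $e^{y_j-y_j^2}\le e^{-3/4}\le(1+u_j)/2$. Expanding $\prod_j(1+u_j)/2$ gives $\mathsf Ee^Y\le1$.

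Let $\mathcal B$ be the event that some $y_j<-\frac12$, so that $\Pr\{\mathcal B\}\le8\delta$. Since $Y\le1+(e^Y-1-Y)$ and the term in parentheses is non-negative, $\mathsf E[Y1_{\mathcal B}]\le 8\delta+3\delta$. Outside $\mathcal B$ we have $\prod_j\sqrt{u_j}\ge1+Y$. The expectation is therefore at least $1-3\delta-8\delta-11\delta$. □

An *ordinary item* has a uniform value in $[n]$ and, for each pass, an independent uniform *time* in $[0,1)$. A *background of mean $\lambda$* consists of $\mathrm{Poisson}(\lambda)$ independent ordinary items. Throughout, $\alpha$ is uniform in $[n]$ and independent of the background.

We use Mecke's formula in the following form. Adding one independent point to a Poisson process of mean $\mu$ gives the law of that process reweighted by $K/\mu$, where $K$ is the number of points. The added point is uniform among these $K$ points.

**Lemma 2.2.** *Let $M$ be a function of the set of items that takes at most $2^S$ values. Start with a background of mean $\lambda$.*

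*(a) Adding an ordinary item of value $\alpha$ changes the law of $(\alpha,M)$ by at most $\sqrt{S/\lambda}$.*

*(b) Fix a pass $i$ and disjoint intervals $J_1,J_2$. Let $E$ list all items with their values and times, except that times of pass $i$ lying in $J_1\cup J_2$ are erased. Let $Q_b$ be the law of $(\alpha,E,M)$ after adding an item of value $\alpha$ whose time in pass $i$ is uniform in $J_b$, and which is otherwise ordinary. Then*
$$h^2(Q_1,Q_2)\le\frac S\lambda\Big(\frac1{|J_1|}+\frac1{|J_2|}\Big).$$

*Proof.* (a) We may assume $S\le\lambda$. Let $N_a$ count the background items of value $a$. By Mecke's formula the distance equals $\frac1{2\lambda}\mathsf E\sum_a\chi_a(M)(N_a-\lambda/n)$, for suitable signs $\chi_a(M)$. For fixed signs, the sum has moment generating function at most $e^{\lambda u^2}$ when $0\le u\le1$. Its expected maximum over $2^S$ sign vectors is therefore at most $S/u+\lambda u$. Take $u=\sqrt{S/\lambda}$.

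(b) Give the added item a uniform time in $J=J_1\cup J_2$, and let $b$ be the index of the interval containing it. Let $Q$ be the resulting law of $(\alpha,E,M)$. Given $E$, the $K$ items in $J$ choose their intervals independently. The mutual informations of these choices with $M$ thus sum to at most $S$. By Mecke's formula,
$$\sum_b\frac{|J_b|}{|J|}\,\mathrm{KL}(Q_b\|Q)=I(b;\alpha,E,M)\le\frac S{\lambda|J|}.$$
Hence $2h^2(Q_b,Q)\le S/(\lambda|J_b|)$, and the triangle inequality finishes the proof. □

## 3 The hard instance

**3.1 Programs, placements and regions.** Fix $R$ and $s$. A *program* is a deterministic automaton with $2^s$ states that makes at most $R$ passes. In each pass it reads the items in order of their times. A transition may depend on the pass, the current time and the value read.

At finitely many fixed times the program may apply a fixed map to its state, or *publish* its state. It always publishes at the end of a pass. Its *output* is the list of published states. The parameter $S$ bounds the number of output bits, and we always take $S\ge3Rs$.

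A *placement* $P$ of *size* $t$ specifies, for each pass $i$, a set $P_i$ of $t$ disjoint intervals. Its *weight* is $\max_i\sum_{I\in P_i}1/|I|$, which is at least $t^2$. *Under $P$*, pass $i$ reads the background together with one copy of $\alpha$ at an independent uniform time in each interval of $P_i$. These copies are the *needles*. We write $\emptyset$ for the empty placement, and $X+Y$ for the union of two placements with disjoint intervals.

Let $\mathrm{Adv}(P,\lambda,S)$ be the supremum, over programs, of the distance between the laws of $(\alpha,\text{output})$ under $P$ and under $\emptyset$. Let $c$ denote the multiset of background values.

A *region* $W\subseteq[0,1)$ is a finite union of half-open intervals. A background item is *private* to $W$ if all its times lie in $W$. The *view* $V(W)=(\xi,\sigma)$ has two parts.

* $\xi$ consists of $\alpha$, the non-private items with all their times, and the needle times outside $W$.
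* $\sigma$ lists, for each pass, the states published inside $W$ and the states in which the maximal intervals of $W$ are left.

The view determines the whole run outside $W$. So it determines the output, and also $V(\widetilde W)$ for every region $\widetilde W\supseteq W$. The *extended view* is $V^+(W)=(V(W),c)$.

For a fixed program, $d_W(X,Y)$ is the distance between the laws of $V(W)$ under $X$ and under $Y$. We define $d^+_W$ in the same way from $V^+(W)$. For a placement $X$ inside $W$, put $D(X,W)=d_W(X,\emptyset)$.

*Restriction.* Suppose that $W$ has at most three intervals and contains all the needles. Condition on the non-private items, concatenate the intervals of $W$, and rescale to length 1. The private items form a background of mean $\lambda'\ge\lambda|W|^R$. The other items, and the parts of the run outside $W$, become fixed maps. We obtain a program that publishes $\sigma$ and has at most $2S$ output bits. Rescaling turns $X$ into a placement $X^W$ of no larger weight, and
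$$D(X,W)\le \mathrm{Adv}(X^W,\lambda',2S).\tag{3.1}$$

**3.2 Discussion.** A short region has almost no private items, so we cannot give each group of needles a short region of its own. Instead we reserve two long regions $A$ and $B$ that contain no needles. Section 4.1 shows that all groups can share them: the total advantage is bounded by a sum of terms, each involving one group together with $A$ or $B$.

In each term the needles are crowded into a small part of the region, which makes them easier to notice. Section 4.2 shows how to spread them out again. The move is nearly invisible even to an observer who knows $c$. Later passes use fresh orders, so they cannot see it either. The cost of crowding is then added at each level of the recursion, instead of being multiplied across levels.

A move needs a stretch of unread items after the needles that are moved. Section 4.3 therefore treats needles in the first half of each pass, and Section 4.4 treats needles that continue to the end.

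## 4 Analysis

**4.1 Separating groups of needles.**

**Lemma 4.1.** *Let $W$ and $W'$ be disjoint regions. Let $X$ be a placement inside $W'$, and let $Y,Y^*$ be placements inside $W$. Then*

*(a) $d_W(X+Y,X)\le D(Y,W)+D(X,W')$;*

*(b) $d_W^+(X+Y^*,X+Y)\le d_W^+(Y^*,Y)+D(Y^*,W)+2D(X,W')$.*

*Proof.* A value $(\xi,\sigma)$ of $V(W)$ determines the state in which each interval of $W$ is entered. Let $\omega$ consist of $\alpha$, $\sigma$, these entry states, and the occurrences of non-private items inside $W$.

Let $a_Y(\omega,c')$ be the probability, over the private items and the needle times of $Y$, that both of the following hold:

* the private values form the multiset $c'$;
* each interval of $W$, started in its entry state, produces its part of $\sigma$.

By induction along the run, $a_Y(\omega,c')$ is the conditional probability of $(\sigma,c')$ given $\xi$. This holds both under $Y$ and under $X+Y$. Put $a_Y(\omega)=\sum_{c'}a_Y(\omega,c')$.

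An item with a time in $W$ is not private to $W'$, and $V(W')$ determines the run outside $W'$. So $\omega$ is a function of $V(W')$. Every function $\psi$ with values in $[0,1]$ therefore satisfies
$$\mathsf E_X\,\psi(\omega)\le\mathsf E_\emptyset\,\psi(\omega)+D(X,W').\tag{4.1}$$

For (a), take $\psi=(1-a_Y/a_\emptyset)_+$. Then $\mathsf E_X\psi=d_W(X+Y,X)$ and $\mathsf E_\emptyset\psi=D(Y,W)$.

For (b), let $\phi(\omega)=\sum_{c'}\big(a_{Y^*}(\omega,c')-a_Y(\omega,c')\big)_+$. The distance in question is $\mathsf E_\xi\sum_\sigma\phi(\omega)$. Since $\phi\le a_{Y^*}$,
$$\phi\le\min(\phi,a_\emptyset)+(a_{Y^*}-a_\emptyset)_+.$$
By (4.1) with $\psi=\min(\phi/a_\emptyset,1)$, the first term contributes at most $d^+_W(Y^*,Y)+D(X,W')$. The second contributes $d_W(X+Y^*,X)$, which is bounded by (a). □

**Lemma 4.2.** *Let $A,B,Z_1,\dots,Z_L$ be disjoint regions, and let $X_g$ be a placement inside $Z_g$. The laws of $(\alpha,\text{output})$ under $X_1+\dots+X_L$ and under $\emptyset$ are at distance at most*
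$$\sum_{g=1}^L\big(D(X_g,Z_g\cup A)+D(X_g,Z_g\cup B)\big).$$

*Proof.* Let $W_g=A\cup Z_g\cup\dots\cup Z_L$ and $Y_g=X_g+\dots+X_L$, with $W_{L+1}=A$ and $Y_{L+1}=\emptyset$. Both $V(W_{g+1})$ and $V(Z_g\cup A)$ determine $V(W_g)$. Hence
$$\begin{aligned}D(Y_g,W_g)&\le d_{W_{g+1}}(X_g+Y_{g+1},X_g)+D(X_g,Z_g\cup A)\\&\le D(Y_{g+1},W_{g+1})+D(X_g,Z_g\cup B)+D(X_g,Z_g\cup A),\end{aligned}$$
by Lemma 4.1(a). Sum over $g$, and recall that $V(W_1)$ determines the output. □

**4.2 Moving needles within a pass.** Let $P_{<i}$ denote the first $i-1$ passes of $P$. For $i=1$ its advantage is zero.

**Lemma 4.3.** *Let the placements $P$ and $P'$ agree outside pass $i$. In pass $i$, suppose that each has $p$ intervals inside $[0,1-\eta)$, whose reciprocal lengths sum to at most $w$. Suppose that their other intervals coincide and lie in $[1-\eta,1)$. Then the laws of $(\alpha,c,\text{output})$ under $P$ and $P'$ are at distance at most*
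$$C\sqrt{(w+p^2/\eta)\,S/\lambda}+\mathrm{Adv}(P_{<i},\eta\lambda,S).$$

*Proof.* Assume $p\ge1$. Call the part $[0,1-\eta)$ of pass $i$ the *prefix*.

*Step 1: removing the earlier needles.* Let $\beta$ be the output of the first $i-1$ passes, and let $c_0$ be the multiset of background values in the prefix. The *prefix states* are the states published in the prefix and the state at its end. Let $\tau(\alpha,\beta,c_0)$ be the distance between their conditional laws under $P$ and $P'$.

Given $(\alpha,\beta,c_0)$, the prefix states are independent of $c$. The rest of the run is generated from the last prefix state, $\alpha$, $c$, $c_0$ and fresh times, in the same way under both placements. So it suffices to bound $\mathsf E\tau$.

Condition on the items in the prefix, with all their times. For the first $i-1$ passes, the other items form a background of mean $\eta\lambda$. Deleting the needles from these passes therefore changes the law of $(\alpha,\beta,c_0)$ by at most $\mathrm{Adv}(P_{<i},\eta\lambda,S)$. By Lemma 2.2(a), adding one ordinary copy of $\alpha$ to these passes changes it by at most $\sqrt{S/(\eta\lambda)}$ more.

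From now on, $\beta$ is computed with this single copy. We must bound the distance between the two resulting laws of $(\alpha,\beta,c_0,\text{prefix states})$.

*Step 2: making the intervals disjoint.* By convexity we may fix, in both placements, the quarter of each interval that contains its needle. At least half of the prefix is then uncovered, in at most $2p+1$ pieces. These pieces contain $p$ disjoint intervals of length $(1-\eta)/(8p)$. Their reciprocal lengths sum to $8p^2/(1-\eta)\le8w$.

We compare both placements with this third one. After replacing $w$ by $8w$, we may thus assume that the intervals $I_1,\dots,I_p$ of $P_i$ and $I'_1,\dots,I'_p$ of $P'_i$ in the prefix are all disjoint.

*Step 3: a product formula.* Cut $[1-\eta,1)$ into equal intervals $H_1,\dots,H_p$, and put $U_j=I_j\cup I_j'\cup H_j$. We use the following data.

* $\theta$ consists of $\alpha$, $\beta$, the background occurrences of pass $i$ outside $\bigcup_jU_j$, and the multiset of background values in each $U_j$.
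* $\pi$ consists of the prefix states and the states at the endpoints of all $I_j$ and $I_j'$.
* $K_j$ is the multiset of background values in $I_j\cup I'_j$.

Note that $\theta$ and $K=(K_1,\dots,K_p)$ determine $c_0$.

For $z\in\{0,1,2\}^p$, omit needle $j$ if $z_j=0$, place it in $I_j$ if $z_j=1$, and place it in $I'_j$ if $z_j=2$. Given $\theta$, the times of the background items in each $U_j$ are independent and uniform in $U_j$. Hence
$$\Pr\nolimits_z\{\pi,K\mid\theta\}=e(\pi)\prod_j a_j^{z_j}(\pi,K_j).$$
Here $e$ checks the run outside the intervals $I_j,I_j'$. The factor $a_j^{z_j}$ is the probability of obtaining $K_j$ and of agreeing with $\pi$ on $I_j$ and $I_j'$. All factors also depend on $\theta$.

Under $z=0$, define
$$u_j=\frac{\sum_{K_j}\sqrt{a^1_j(\pi,K_j)\,a^2_j(\pi,K_j)}}{\sum_{K_j}a_j^0(\pi,K_j)}.$$
For $T\subseteq[p]$, the expectation $\mathsf E\prod_{j\in T}u_j$ is at most the affinity $1-h^2$ between the laws of $(\theta,\pi,K)$ under $z=1_T$ and $z=2\cdot1_T$. In particular it is at most 1, so Lemma 2.1 applies. Taking $T=[p]$ and using $\mathsf E\prod u_j\ge(\mathsf E\prod\sqrt{u_j})^2$, we find that the two laws we want to compare satisfy
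$$h^2\le44\sum_j\big(1-\mathsf E\sqrt{u_j}\big).\tag{4.2}$$

*Step 4: a single needle.* Let $\mu_b$ be the law of $(\theta,\pi,K_j)$ when $z_j=b$ and all other coordinates of $z$ are 0. Let $\nu_b$ be its marginal on $(\theta,\pi)$.

Identify needle $j$ with the single copy of $\alpha$ in the earlier passes. When $z_j=0$, give this copy a uniform time in $H_j$, where it does not affect the prefix. Apply Lemma 2.2(b) to the first $i$ passes and the pairs $(H_j,I_j)$, $(H_j,I'_j)$ and $(I_j,I'_j)$.

In each case let $M$ list the states published in $I_j\cup I'_j$ and the two exit states. It has at most $2S$ bits. The triple $(\alpha,E,M)$ determines $(\theta,\pi)$, and for the third pair it also determines $K_j$. Therefore $h^2(\nu_0,\nu_1)$, $h^2(\nu_0,\nu_2)$ and $h^2(\mu_1,\mu_2)$ are all at most
$$\epsilon_j=\frac{2S}\lambda\Big(\frac1{|I_j|}+\frac1{|I'_j|}+\frac p\eta\Big).$$

Let $m=\sum_{K_j}\sqrt{\mu_1\mu_2}$ and $\bar\nu=(\nu_1+\nu_2)/2$. Then $m\le\bar\nu$ and $\int m\ge1-\epsilon_j$, so $\|\sqrt m-\sqrt{\bar\nu}\|_2^2\le\epsilon_j$. By convexity, $\|\sqrt{\bar\nu}-\sqrt{\nu_0}\|_2^2\le2\epsilon_j$. It follows that
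$$1-\mathsf E\sqrt{u_j}=1-\int\sqrt{m\nu_0}=\tfrac12\|\sqrt m-\sqrt{\nu_0}\|_2^2+\tfrac12\Big(1-\int m\Big)\le4\epsilon_j.$$
Substitute this in (4.2) and use $d\le\sqrt2\,h$. □

**4.3 Needles in the first half of each pass.** Fix $t\ge3$. We write $\Gamma$ for any factor of the form $2^{O(R+\sqrt{R\log t})}$. Such a factor absorbs $2^{O(R)}$ and fixed powers of $\log t$. A placement is *early* if it lies inside $[0,\frac12)$.

**Lemma 4.4.** *An early placement $P$ of size at most $t$ and weight at most $w$ has $\mathrm{Adv}(P,\lambda,S)\le\Gamma\sqrt{wS/\lambda}$.*

*Proof.* The *standard placement* of size $p$ cuts $[0,\frac14)$ into $p$ equal intervals in every pass. Put $\ell=\lceil\sqrt{(\log t)/R}\,\rceil$ and $L=\lceil t^{1/\ell}\rceil$.

Let $\gamma_j$ be the least number such that all standard placements of size $p\le L^j$ have advantage at most $\gamma_jp\sqrt{S/\lambda}$. This is required for all $\lambda$ and $S$, and for any number of passes up to $R$. Restriction to $[0,\frac14)$ and Lemma 2.2(a) give $\gamma_0\le2^{R+1}$.

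Let $P$ be early, of size $p\le L^j$ and weight at most $w$, so that $w\ge2p^2$. Change $P$ to the standard placement one pass at a time, beginning with the first, by Lemma 4.3 with $\eta=\frac12$. At each change the earlier passes are already standard. Hence
$$\mathrm{Adv}(P,\lambda,S)\le CR\,(\sqrt w+\gamma_jp)\sqrt{S/\lambda}.\tag{4.3}$$

Now take a standard placement of size $p\le L^{j+1}$. Divide its intervals into at most $L$ groups of consecutive intervals, of sizes $p_g\le L^j$. Let $Z_g$ be the union of the intervals of group $g$. Apply Lemma 4.2 with $A=[\frac12,\frac34)$ and $B=[\frac34,1)$.

After restriction to $Z_g\cup A$ or $Z_g\cup B$, group $g$ is early and has weight at most $2pp_g$. The background has mean at least $4^{-R}\lambda$. We have $\sum_gp_g=p$ and $\sum_g\sqrt{pp_g}\le p\sqrt L$. So (3.1) and (4.3) give
$$\gamma_{j+1}\le CR\,2^R(\sqrt L+\gamma_j).$$
Thus $\gamma_\ell\le2^{O(R(\ell+1))}\sqrt L\le\Gamma$. Apply (4.3) with $j=\ell$ and use $p\le\sqrt w$. □

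**4.4 Needles throughout the pass.** From now on, $t=2^\Lambda-1$ for an integer $\Lambda\ge2$.

**Lemma 4.5.** *Let $P$ have size $t$ and weight at most $w$. Suppose that none of its intervals meets $[1-1/w,1)$ or has $\frac12$ in its interior. Then $\mathrm{Adv}(P,\lambda,S)\le\Gamma\sqrt{wS/\lambda}$.*

*Proof.* Call a quantity *small* if it is at most $\Gamma\sqrt{wS/\lambda}$. A sum of $O(R\Lambda)$ small quantities is small.

Cut $[0,\frac18)$ into consecutive equal intervals $M_0,\dots,M_{\Lambda-1}$. Let $Q$ be the placement that cuts each $M_g$ into $2^g$ equal intervals, which form its *group* $g$. Groups $0,\dots,g$ of $Q$ together have weight at most $11\Lambda4^g$. Since $4^g\le t^2\le w$, the advantage of $Q$ is small by Lemma 4.4.

We change $P$ to $Q$ one pass at a time, beginning with the first. Consider pass $i$, where the earlier passes already follow $Q$. Later passes depend on the past only through $\alpha$, $c$ and the state at the end of pass $i$. So we may stop the program after pass $i$, provided we show that the change in the law of $(\alpha,c,\text{output})$ is small.

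First replace the intervals of $P_i$ in $[0,\frac12)$, if there are any, by the same number of equal intervals filling $[\frac38,\frac12)$. The change is small by Lemma 4.3 with $\eta=\frac12$ and Lemma 4.4. Now $P_i$ lies in $[\frac38,1)$ and has weight at most $9w$.

Number its intervals from the right, and let group $g$ consist of those numbered $2^g,\dots,2^{g+1}-1$. Define three placements.

* $X_g$ is group $g$ of $Q$, in all passes.
* $Y_g^*=X_0+\dots+X_g$.
* $Y_g$ agrees with $Y_g^*$ before pass $i$, and consists of groups $0,\dots,g$ of $P_i$ in pass $i$.

Put $B=[\frac14,\frac38)$ and
$$W_g=M_0\cup\dots\cup M_g\cup[\tfrac18,\tfrac14)\cup[\tfrac38,1),\qquad e_g=d^+_{W_g}(Y_g^*,Y_g).$$
We have $e_{-1}=0$, and it suffices to show that $e_{\Lambda-1}$ is small. The extended view of $W_{g-1}$ determines that of $W_g$. So the triangle inequality and Lemma 4.1(b) give
$$e_g\le e_{g-1}+D(Y^*_{g-1},W_{g-1})+2D(X_g,M_g\cup B)+d^+_{W_g}(Y_g,\,X_g+Y_{g-1}).$$
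In both $D$ terms the restricted placement is early and the region has length at least $\frac18$. These terms are small by (3.1) and Lemma 4.4.

For the last term, restrict to $W_g$, leaving a background of mean $\lambda'\ge(3/4)^R\lambda$. Apply Lemma 4.3 with $p=2^g$, ending the prefix where group $g$ of $P_i$ ends.

After that point come $2^g-1$ intervals and the final gap of length $1/w$. The reciprocal lengths of these $2^g$ pieces sum to at most $10w$. By the Cauchy–Schwarz inequality, $\eta\ge4^g/(10w)$.

Thus $p^2/\eta\le10w$. Both weights are $O(\Lambda w)$, so the first term in Lemma 4.3 is small. The earlier passes have an early placement of weight at most $11\Lambda4^g$. By Lemma 4.4, the second term is at most $\Gamma\sqrt{\Lambda4^gS/(\eta\lambda')}$, which is also small. Sum over $g$. □

We can now bound the advantage in the needle problem.

**Theorem 4.1.** *Let $t=2^\Lambda-1\ge3$. Take $\mathrm{Poisson}(\lambda)$ independent uniform values, with or without $t$ further copies of $\alpha$. Present them to a program with $2^s$ states in $R$ independent uniformly random orders. The two laws of $(\alpha,\text{final state})$ are at distance at most*
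$$2^{O(R+\sqrt{R\log t})}\;t\sqrt{s/\lambda}.$$

*Proof.* Generate the orders by giving all items, including the needles, independent uniform times. For each needle in each pass, let $I$ be the largest dyadic interval that contains it, contains no other needle, and does not end at 1.

In each pass these intervals are disjoint. They do not change if the needles move within them. So, given the intervals, the input follows a placement. Let $w$ be its weight. The distance from the right end of $I$ to 1 is at least $|I|\ge1/w$, so the conditions of Lemma 4.5 hold.

We have $\Pr\{|I|<2^{-l}\}\le t2^{-l}$. Treating the intervals shorter than $2^{-l_0}$ separately, where $l_0=\lceil2\log t\rceil$, we get
$$\mathsf E\sqrt w\le\sqrt{2Rt^2l_0}+Rt\sum_{l>l_0}2^{l/2}\cdot t2^{1-l}=O(Rt\sqrt{\log t}).$$
Average the bound of Lemma 4.5, with $S=3Rs$. □

**Theorem 4.2.** *For every $k>2$ there is $c_k>0$ such that any algorithm that estimates $F_k$ in $R$ passes over a reshuffled stream uses*
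$$s\ge c_k\,n^{1-2/k}\,2^{-C\sqrt{R\log n}}$$
*bits.*

*Proof.* We may assume that $n$ is large and $R\le\log n$. Let $\lambda=n/2$. The background has $\mathsf EF_k\le b_kn$, for a constant $b_k$. So $F_k\le100b_kn$ with probability at least $0.99$.

Take the least $t=2^\Lambda-1$ with $t^k>400b_kn$. With the needles, $F_k>400b_kn$. In both cases the stream has at most $n$ items with probability $1-o(1)$. Comparing the estimate with $200b_kn$ therefore distinguishes the two cases with advantage at least $\frac14$. Fix the random bits so that this remains true.

One extra pass and $O(\log n)$ extra bits let a program supply the algorithm with the length of the stream and the current position. Apply Theorem 4.1 with $t=O(n^{1/k})$. The extra bits are absorbed in the factor $2^{C\sqrt{R\log n}}$. □

## 5 Orders chosen by the algorithm

When the algorithm knows the orders, a needle cannot be moved in one pass alone, so Lemma 4.3 is unavailable. Lemma 4.2 still applies, and we use it with one needle in each group.

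**Theorem 5.1.** *For every $k>3$ there is $c_k>0$ such that any algorithm that estimates $F_k$ in $R$ passes with chosen orders uses*
$$s\ge c_k\,n^{1-3/k}/(8R\log n)^{R+1}$$
*bits.*

*Proof.* Assume that $n$ is large. Let $N$ be the largest power of 2 that is at most $n$, and let $x$ be uniform in $[n]^N$.

Choose $m$ distinct random positions, called *marks*. Label each mark *real* or *dummy* by a fair coin. The planted input has $x_j=\alpha$ at every real mark $j$. As in Theorem 4.2, for a suitable $m=O(n^{1/k})$, we obtain a deterministic algorithm that distinguishes the two inputs with advantage at least $\frac14$.

*Views.* Let $\beta$ list the states at the ends of the passes. It determines all the orders, and so gives each position a time in $[N]$ in each pass. A region $W$ now assigns to each $\beta$ a union of time intervals in each pass. A position is private if all its times lie in $W$.

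The view $V(W)$ consists of $\alpha$, $\beta$, the states at both ends of every maximal interval of $W$, and the values at non-private positions. As before, it determines the run outside $W$ and the views of larger regions.

Let $\omega$ consist of $\alpha$, $\beta$, these states, and the non-private values read in $W$. Suppose that $\alpha$ is planted at a set $Y$ of positions that are private for every $\beta$, and possibly at some that are never private. The probability of a view is then a factor that does not depend on $Y$, times $a_Y(\omega)$. Here $a_Y(\omega)$ is the probability, over the private values, that the run inside $W$ agrees with the listed states.

If $W'$ is disjoint from $W$ for every $\beta$, then $\omega$ is a function of $V(W')$. These are the only properties used in Lemmas 4.1(a) and 4.2, so both lemmas hold here.

*Regions.* Let $\kappa=R\log N$ and $q=1/(2\kappa)$. Independently tag each dyadic interval of each pass with $A$, with $B$, or with neither, with probabilities $q$, $q$ and $1-2q$. The *sibling* of a proper dyadic interval is the other half of its parent.

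Given $\beta$, call a dyadic interval *eligible* if it contains no mark and its sibling contains a dummy. Eligible intervals are maximal among mark-free dyadic intervals, so they are disjoint. Let $A$ and $B$ be the unions of the eligible intervals with the respective tags.

For a real mark $j$, let $Z_j$ consist, in each pass, of the largest dyadic interval that contains $j$ and no other mark. The $Z_j$ are disjoint. They also avoid $A$ and $B$. Indeed, a mark-free dyadic interval that meets $Z_j$ has its sibling inside $Z_j$, where there is no dummy. Lemma 4.2, averaged over marks, labels and tags, gives
$$\tfrac14\le\mathsf E\sum_{j\text{ real}}\big(D(j,Z_j\cup A)+D(j,Z_j\cup B)\big).\tag{5.1}$$

*Hiding one mark.* Fix the positions of all marks except one real mark $j$. Then $j$ is uniform among at least $N/2$ positions. Define $A_0$ in the same way as $A$, but ignoring $j$. The rule $\beta\mapsto A_0$ is independent of $j$, and $Z_j\cup A=Z_j\cup A_0$. Each mark lies in the siblings of at most $\kappa$ dyadic intervals, so $A_0$ has at most $m\kappa$ intervals.

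Fix $\beta$ and $j$. We claim that for every family $u$ of intervals,
$$\Pr\{Z_j\cup A_0=u\}\le(8\kappa)^R\Pr\{A_0=u\},\tag{5.2}$$
where the probabilities are over the tags and the other labels.

To see this, pick a mark in the sibling of each of the $R$ intervals of $Z_j$, and relabel these marks as dummies. The new labels have the original law conditioned on an event of probability at least $2^{-R}$. In the construction of $A_0$, the intervals of $Z_j$ are now eligible, and at most $R\kappa$ intervals are newly eligible.

Require the intervals of $Z_j$ to have tag $A$, and the other newly eligible intervals not to have it. This costs a factor of at least $q^R(1-q)^{R\kappa}\ge(4\kappa)^{-R}$, and makes the new $A_0$ equal to the old $Z_j\cup A_0$. This proves (5.2).

*Information about one position.* Under the uniform input, and for a position $j$ private to $W$, let $\delta_j$ be the distance of the law of $x_j$ given $V(W)$ from uniform. Put $\delta_j=0$ for other positions. If $j$ is private for every $\beta$, then $a_{\{j\}}/a_\emptyset=n\Pr\{x_j=\alpha\mid V(W)\}$. Hence $D(j,W)=\mathsf E\delta_j$.

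Now take $W=A_0$. Given the view, the private values are uniform on a set of density $a_\emptyset$. Subadditivity of entropy and Pinsker's inequality give $2\sum_j\delta_j^2\le\ln(1/a_\emptyset)$.

Also, $\mathsf E[1/a_\emptyset]$ is at most the number of possible lists of states, which is at most $2^{(2m\kappa+R)s}$. By Jensen's inequality, our random $j$ has $\mathsf E\delta_j^2\le(2m\kappa+R)s/N$.

Apply (5.2) separately for each $\beta$ and $j$. This yields
$$\mathsf E\,D(j,Z_j\cup A)\le\sqrt{(8\kappa)^{R+1}ms/N}.$$
The same bound holds for $B$. By (5.1), $s\ge N/\big(64m^3(8\kappa)^{R+1}\big)$. □

## 6 Conclusions

Reshuffling a stream before each of $o(\log n)$ passes does not improve the space exponent $1-2/k$ attained by the one-pass algorithms of [12, 7]. Letting the algorithm choose the orders of $o(\log n/\log\log n)$ passes cannot bring the exponent below $1-3/k$.

Two gaps remain. Both theorems become trivial when $R$ is a large multiple of $\log n$, because a region covering half of each pass then typically has no private items. For chosen orders we do not know whether the true exponent is $1-2/k$, and we prove no bound for $2<k\le3$.
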